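# CRITICAL DIMENSIONS FOR TESTING ABSOLUTE CONTINUITY IN ONE-PARAMETER FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lalley and Nobel proved that no decision rule consistently separates absolutely continuous distributions from distributions of Hausdorff dimension 0. We determine how much of this survives in three kinds of families with a single unknown real parameter $t$. Suppose the observations are distributed as $U_0+tU_1+\dots+t^dU_d$, where the joint law of the coefficients is known. Then one observation separates absolute continuity from dimension less than $1/(d+1)$, but there is such a family in which no rule consistently separates absolute continuity from dimension $1/(d+1)$. For $U+tV$ with $U$ and $V$ independent, the critical dimension is $2/3$. There is a family analytic in $t$ in which even dimension 0 cannot be detected.

## 1. Introduction

Let $F$ be a random function of a real variable, and let $\mu_t$ be the distribution of $F(t)$. We call $F$ a *model*. Its law is known, the parameter $t$ is not, and the observations $X_1,X_2,\dots$ are independent with distribution $\mu_t$. As in [8], a decision rule is a sequence of Borel functions $\phi_n(X_1,\dots,X_n)\in\{0,1\}$. It is *consistent* if it converges almost surely to 0 at every parameter in the null hypothesis, and to 1 at every parameter in the alternative. Consistency in probability is defined analogously.

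We write $\dim\mu$ and $\dim_*\mu$ for the infima of the Hausdorff dimensions of Borel sets of full and of positive $\mu$-measure, respectively.

Lalley and Nobel [8] showed that, when the distribution is unrestricted, no consistent rule decides between absolute continuity and dimension 0. Their counterexample is drawn from an infinite-dimensional family, which is built after the rule has been chosen. We ask how low a dimension can be concealed from *all* rules by one fixed family with one parameter. We consider two types of model, and attach a number $\alpha$ to each.

- A *polynomial model of degree at most* $d$, where $d\ge1$, is $F(t)=U_0+tU_1+\dots+t^dU_d$, with an arbitrary joint law for the coefficients. For this type, $\alpha=1/(d+1)$.
- A *convolution model* is $F(t)=U+tV$, with $U$ and $V$ independent. For this type, $\alpha=2/3$.

**Theorem 1.** *For every model of either type there is a Borel set $Z\subset\mathbb R$ such that, for all real $t$,*

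$$\mu_t(Z)=0\ \text{ if }\mu_t\text{ is absolutely continuous},\qquad \mu_t(Z)=1\ \text{ if }\dim\mu_t<\alpha. \tag{1.1}$$

**Theorem 2.** *For each type there is a model with bounded coefficients in which no decision rule is consistent, even in probability and with $t$ restricted to $(1,2)$, for testing absolute continuity of $\mu_t$ against the alternative $\dim\mu_t=\alpha$.*

Thus below $\alpha$ the first observation decides without error, while at $\alpha$ there may be no consistent rule at all. For the projections $U+tV$ of a known planar distribution the critical dimension is $1/2$, and independence raises it to $2/3$. With no bound on the degree, the full conclusion of [8] returns.

**Theorem 3.** *There is a random entire function $F$, real on the real axis and bounded by a nonrandom constant on each compact set, for which the conclusion of Theorem 2 holds with $\alpha=0$.*

We also obtain the best factor within which dimension can be estimated in polynomial models.

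**Corollary 1.1.** *For every polynomial model of degree at most $d$ there is a Borel function $\theta$ such that, for all $t$,*

$$\dim_*\mu_t\le\theta(X_1)\le(d+1)\dim\mu_t\qquad a.s.\,(\mu_t). \tag{1.2}$$

*If $c<d+1$, then in the polynomial model of Theorem 2 no estimators $\theta_n(X_1,\dots,X_n)$ satisfy $\dim_*\mu_t\le\liminf\theta_n\le\limsup\theta_n\le c\dim\mu_t$ almost surely for all $t\in(1,2)$.*

*Proof.* The function $\theta$ is constructed in Section 4.1. Given estimators as in the second assertion, pick $b$ with $c/(d+1)<b<1$. The rule $\mathbf 1\{\theta_n<b\}$ contradicts Theorem 2. □

The known topological obstructions to testing do not cover these problems. That of Dembo and Peres [3] requires densities under both hypotheses, and that of Boeken, Skapinakis, Genin and Mooij [1] concerns rules with open decision regions. A Borel rule may use every digit of an observation, as the rule in Theorem 1 does. The number $1/2$ is familiar from exceptional sets of projections (see Oberlin [9]). There one bounds the set of exceptional parameters, whereas Theorem 1 requires a single null set that carries all the exceptional distributions.

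## 2. Construction of the Models

The measures built in [8] have supports of lower Minkowski dimension 0. Such measures cannot be concealed in a model with $|F(s)-F(t)|\le C|s-t|$ on $[1,2]$. To see this, consider the parameters $t$ for which $\operatorname{supp}\mu_t$ is covered by $\delta^{-1/4}$ intervals of length $\delta$. The union of the corresponding sets $(\operatorname{supp}\mu_t)^2$ has area $O(\delta^{-1}\delta^{3/2})$. By the Borel–Cantelli lemma, the pair $(X_1,X_2)$ falls in a fixed null set.

We therefore compress only a small part of the mass at any one scale. The compression will be invisible to one observation, and a sample will rarely contain two observations from that part.

**Note.** The use of successive combings that nearly preserve the average law of a sample, and of a random path through the resulting tree, is due to Lalley and Nobel [8]. Our polynomial combing is a relative of the Venetian blind construction [4]. Our convolution combing uses lattices and rational directions, as in Kaufman and Mattila [7].

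### 2.1. Perturbations

Put $I=(1,2)$ and $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. Let $\operatorname{tv}(X,Y)$ be this distance between the laws of $X$ and $Y$. The symbols $W,W_0,W',W''$ denote fresh independent random variables, uniform on $[0,1]$. If $X$ has a density and is independent of $(Y,Y')$, and $|Y-Y'|\le r$, then

$$\operatorname{tv}(X+Y,X+Y')\le\sup_{|y|\le r}\operatorname{tv}(X+y,X). \tag{2.1}$$

The right side tends to 0 with $r$. It is at most $r/|c|$ when $X=cW$.

A polynomial model is *regular* if its coefficients are bounded and the laws $\mu_t$, $1\le t\le2$, are absolutely continuous and depend continuously on $t$ in total variation. A convolution model is *regular* if $U$ and $V$ are bounded and have densities; by (2.1), it then has the preceding properties too.

For a finite set $T\subset I$, a *$(T,\eta)$-perturbation* of $F$ is a model $\tilde F$ of the same type, on an extension of the probability space, whose coefficients are within $\eta$ of those of $F$ and whose laws satisfy $\|\tilde\mu_t-\mu_t\|\le\eta$ for $t\in T$.

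For compactly supported $\mu$, let $c_a(\mu)$ be the infimum of $\sum|J_i|^a$ over covers of $\operatorname{supp}\mu$ by open intervals. We shall use two stability properties of models with bounded coefficients.

**(S1)** An inequality $c_a(\mu_s)<\eta$ persists under sufficiently small changes of $s$ and sufficiently small uniform changes of the coefficients. Indeed, an open cover of a compact set covers a neighborhood of it.

**(S2)** If $\pi$ has finite support, an inequality $\|\int\mu_s^{\otimes n}d\pi(s)-\mu_t^{\otimes n}\|<\eta$ persists under $(T,\zeta)$-perturbations, provided $T\supset\{t\}\cup\operatorname{supp}\pi$ and $\zeta$ is small. Indeed, the left side changes by at most $2n\zeta$.

**Lemma 2.1 (Combing).** *Let $F$ be a regular model of either type. Let $a>\alpha$ and $\eta>0$, let $T\subset I$ be finite, and let $t\in T$. There are a regular $(T,\eta)$-perturbation $\tilde F$ and a finitely supported probability $\pi$ on $I\cap(t-\eta,t+\eta)$ such that*

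$$\Big\|\int\tilde\mu_s\,d\pi(s)-\mu_t\Big\|<\eta,\qquad c_a(\tilde\mu_s)<\eta\quad(s\in\operatorname{supp}\pi). \tag{2.2}$$

*In the convolution case, $\tilde U$ is a function of $U$ and fresh randomness, and $\tilde V$ is a function of $V$ and separate fresh randomness.*

The next two subsections prove the lemma for the two types.

### 2.2. Combing a Polynomial Model

Choose $t_1\in I\setminus T$ so that $|t_1-t|$ and $\|\mu_{t_1}-\mu_t\|$ are less than $\eta/4$. Add $hW_0$ to $F$, with $h$ small, and then round the coefficients of $F$ with an error much smaller than $h$. By (2.1), this gives a $(T\cup\{t_1\},\eta/4)$-perturbation $P+hW_0$, where the random polynomial $P$ takes finitely many values. We may arrange that all of them have derivative $P'(t_1)\ne0$.

For a large integer $M$, put $\tau=(\log M)/M$ and $K=\lfloor MW_0\rfloor$, and define

$$\tilde F(s)=P(s)+hK/M+\tau W(s-t_1)^d. \tag{2.3}$$

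As $M\to\infty$, its coefficients converge uniformly to those of $P+hW_0$. For each fixed $c\ne0$, two applications of (2.1) give

$$\operatorname{tv}(hK/M+c\tau W,\;hW_0)\le\frac{h}{|c|\log M}+\frac{|c|\tau}{h}\longrightarrow0. \tag{2.4}$$

Since $t_1\notin T$, it follows that $\operatorname{tv}(\tilde F(s),P(s)+hW_0)\to0$ for each $s\in T$.

Now take the random parameter $S=t_1+\tau W'$. Then

$$\tilde F(S)=P(t_1)+hK/M+\tau g(W'),\qquad g(w)=\frac{P(t_1+\tau w)-P(t_1)}{\tau}+\tau^dWw^d.$$

Given $P$ and $W$, the function $g$ converges in $C^1[0,1]$ to $w\mapsto P'(t_1)w$. Hence the conditional law of $g(W')$ converges in total variation to that of $P'(t_1)W'$. By (2.4) with $c=P'(t_1)$,

$$\operatorname{tv}(\tilde F(S),P(t_1)+hW_0)\longrightarrow0.$$

Finally, add $\tau^{d+1}W''$ to $\tilde F$. This makes the model regular. It preserves the limits just proved, because convolution contracts total variation and the limiting laws have densities. For $s\in[t_1,t_1+\tau]$, the support of $\tilde\mu_s$ is covered by $O(M)$ intervals of length $2\tau^{d+1}$. Since $a>1/(d+1)$,

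$$c_a(\tilde\mu_s)=O(M\tau^{(d+1)a})\longrightarrow0.$$

Fix $M$ large. By regularity, the law of $S$ can be replaced by a finitely supported $\pi$ on $[t_1,t_1+\tau]$ with an arbitrarily small change in the mixture. This proves (2.2). □

### 2.3. Combing a Convolution Model

We begin with an elementary estimate. Let $(q_i,p_i)$, $1\le i\le m$, be pairwise linearly independent nonzero integer vectors, and let $f_i\le b$ be probability densities on $\mathbb R/\mathbb Z$. Then

$$\int_0^1\!\!\int_0^1\Big|\frac1m\sum_{i=1}^mf_i(q_ix-p_iy)-1\Big|\,dx\,dy\le\sqrt{b/m}. \tag{2.5}$$

Indeed, the functions $f_i(q_ix-p_iy)-1$ have disjoint Fourier supports, and each has squared $L^2$ norm at most $b$.

For a large integer $N$, put

$$\ell=\log N,\quad L=\lfloor N/\ell\rfloor,\quad L'=\lfloor N/\ell^2\rfloor,\quad \Delta=\ell^4/N,\quad Q=N^{1/3}.$$

Let $A$ and $B$ be fresh independent variables, uniform on $\{0,\dots,L-1\}$ and $\{0,\dots,L'-1\}$. For constants $r\in[1,2]$ and $y\in[0,1]$, to be chosen, define

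$$\tilde U=\frac{\lfloor NU\rfloor+A+\Delta W}{N},\qquad \tilde V=\frac{r(\lfloor NV/r\rfloor+B+y)}{N}. \tag{2.6}$$

These are within $O(1/\ell)$ of $U$ and $V$.

*Reduction to fractional parts.* Let $s\in T$. Let $S$ be a parameter, possibly random but independent of the other variables, with $|S-s|\le\ell^{-2}$. Then $N(\tilde U+S\tilde V)=A+Y$, where

$$Y=\lfloor NU\rfloor+\Delta W+rS(\lfloor NV/r\rfloor+B+y).$$

Suppose that the conditional law of $Y\bmod1$, given $(U,V)$, is within $o(1)$ of the uniform law, uniformly in $(U,V)$. We claim that

$$\operatorname{tv}(\tilde U+S\tilde V,\;U+sV)\longrightarrow0. \tag{2.7}$$

Write $\xi=U+sV$, so that $|Y-N\xi|=O(N/\ell^2)$. The variable $A$ is independent of $(Y,\xi)$ and uniform on $L$ consecutive integers. Replacing the integer part of $Y$ by $\lfloor N\xi\rfloor$ therefore changes the law of $A+Y$ by $O(1/\ell)$. Replacing the fractional part of $Y$ by an independent uniform variable then changes it by $o(1)$. After division by $N$, the result has the law of $\lfloor N\xi\rfloor/N+(L/N)W'$. By (2.1), this is within $1/L$ of the law of $\xi+(L/N)W'$, which converges in total variation to that of $\xi$. This proves the claim.

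*Choice of $r$.* Take $S=s\in T$. The conditional density of $Y\bmod1$ is a translate of

$$\frac1{L'}\sum_{k=0}^{L'-1}f(x-krs),\qquad f=\Delta^{-1}\mathbf 1_{[0,\Delta]}\ \text{ on }\mathbb R/\mathbb Z.$$

If $r$ is uniform on $[1,2]$, then $rs\bmod1$ has density at most 2. By (2.5) with the vectors $(1,k)$, the $L^1$ distance of the displayed density from 1 has mean at most $2(\Delta L')^{-1/2}=O(1/\ell)$. As $T$ is finite, we can fix $r=r_N$ so that the distance is $O(1/\ell)$ for all $s\in T$. Thus $\|\tilde\mu_s-\mu_s\|\to0$ on $T$, whatever the choice of $y$.

*Choice of $\pi$ and $y$.* Consider the pairs $(q,p)$ in which $q\in[Q,2Q]$ is prime, $q\nmid p$, and $|p/q-rt|\le\ell^{-2}$. They are pairwise linearly independent. By Chebyshev's estimate for primes, their number $m$ is at least $cQ^2/\ell^3$. Choose one uniformly, put $S=p/(qr)$, and let $\pi$ be the law of $S$. Note that $|S-t|\le\ell^{-2}$.

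Given $U,V,q,p$, the residue of $p(\lfloor NV/r\rfloor+B)$ modulo $q$ is within $q/L'=o(1)$ of uniform. If it were exactly uniform, $Y\bmod 1$ would have density

$$f_q(qx-py),\qquad f_q=(q\Delta)^{-1}\mathbf 1_{[0,q\Delta]}\ \text{ on }\mathbb R/\mathbb Z.$$

By (2.5), we can fix $y=y_N$ so that the average of these $m$ densities is within $(Q\Delta m)^{-1/2}=O(\ell^{-1/2})$ of 1 in $L^1$. Hence (2.7), with $s=t$, gives $\|\int\tilde\mu_s\,d\pi(s)-\mu_t\|\to0$.

*The supports.* For $s=p/(qr)$, the variable $\tilde U+s\tilde V$ is bounded independently of $N$ and lies in

$$\frac{py}{qN}+\frac1{qN}\mathbb Z+[0,\Delta/N].$$

Add $N^{-3}W''$ to $\tilde V$. This makes the model regular. By (2.1) with $X=\Delta W/N$, it changes every $\tilde\mu_s$, $s\in I$, by $O(1/N)$. For $s\in\operatorname{supp}\pi$, the support of $\tilde\mu_s$ is now covered by $O(N^{4/3})$ intervals of length $2\ell^4N^{-2}$. Since $a>2/3$, we have $c_a(\tilde\mu_s)\to0$ uniformly in these $s$. This completes the proof of Lemma 2.1. □

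### 2.4. Samples of Arbitrary Size

**Proposition 2.2.** *Let $F$ be regular, let $T\subset I$ be finite, and let $a>\alpha$, $\eta>0$ and $n\ge1$. There is a regular $(T,\eta)$-perturbation $\tilde F$ with the following property. For every $t\in T$, some finitely supported probability $\pi_t$ on $I\cap(t-\eta,t+\eta)$ satisfies*

$$\Big\|\int\tilde\mu_s^{\otimes n}d\pi_t(s)-\tilde\mu_t^{\otimes n}\Big\|<\eta,\qquad c_a(\tilde\mu_s)<\eta\quad(s\in\operatorname{supp}\pi_t). \tag{2.8}$$

*Proof.* Choose $m=k^2>n^2/\eta$. We maintain $m$ regular models, called *components*, indexed by $\{1,\dots,k\}^2$ and initially all equal to $F$. The full model is the component selected by an independent uniform index, so its laws are the averages of the component laws.

In the convolution case the components will always have the form $U_i+tV_j$, with the vector $(U_i)$ independent of the vector $(V_j)$. The full model is then again a regular convolution model.

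*One operation.* Apply Lemma 2.1 to one component, at one parameter $t$, with a small tolerance $\zeta$ and a finite set containing $T$ and every parameter used so far. In the polynomial case the other components do not change. In the convolution case we replace $U_i$ and $V_j$ wherever they occur. Every other component retains at least one of its two summands, and that summand has a density. By (2.1), its laws change by $o(1)$ as $\zeta\to0$, uniformly on $I$.

Write the new laws of the full model as

$$\tilde\mu_s=(1-1/m)\kappa_s+(1/m)\nu_s,$$

where $\nu_s$ is the law of the combed component. By Lemma 2.1 and the regularity of the old components, as $\zeta\to0$,

$$\Big\|\int\nu_s\,d\pi(s)-\nu_t\Big\|\to0,\qquad \max_{s\in\operatorname{supp}\pi}\|\kappa_s-\kappa_t\|\to0.$$

Expand $\tilde\mu_s^{\otimes n}$ and integrate against $\pi$. Each term with at most one factor $\nu_s$ is within $o(1)$ of the corresponding term of $\tilde\mu_t^{\otimes n}$. The other terms have total weight at most $\binom n2/m^2$. For small $\zeta$ we therefore have

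$$\Big\|\int\tilde\mu_s^{\otimes n}d\pi(s)-\tilde\mu_t^{\otimes n}\Big\|<\frac{n^2}{m^2},\qquad c_a(\nu_s)<\frac\eta m\quad(s\in\operatorname{supp}\pi). \tag{2.9}$$

*Iteration.* Number the components $1,\dots,m$, and put $R_0=T$. At stage $i$, perform the operation on component $i$ once for each $t\in R_{i-1}$. Let $R_i$ be the union of the supports of the resulting probabilities. These probabilities form a transition kernel from $R_{i-1}$ to $R_i$.

There are finitely many operations. By (S1) and (S2), their tolerances can be chosen successively so small that the final model has the following properties.

(a) It is a $(T,\eta)$-perturbation of $F$, and the parameter moves by less than $\eta$ along every path of the $m$ kernels.

(b) Every instance of the first inequality in (2.9) still holds.

(c) For each $i$, the second inequality in (2.9) holds for component $i$ on a neighborhood of $R_i$ that contains $R_{i+1},\dots,R_m$.

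Let $\pi_t$ be the composition of the $m$ kernels, started at $t$. By (b) and the triangle inequality, the first expression in (2.8) is less than $m\cdot n^2/m^2<\eta$. By (c), all $m$ components have $c_a<\eta/m$ at every $s\in R_m$. Combining their covers gives $c_a(\tilde\mu_s)<\eta$. □

### 2.5. The Limiting Model

**Proposition 2.3.** *For each type there are a model with bounded coefficients and nonempty finite sets $T_1\subset T_2\subset\dots\subset I$ with the following properties.*

(i) *The law $\mu_t$ is absolutely continuous for every $t\in T_\infty=\bigcup_jT_j$.*

(ii) *The sets $G_j=\{s\in I:c_{\alpha+1/j}(\mu_s)<2^{-j}\}$ are open, and $s\mapsto\mu_s$ is weakly continuous.*

(iii) *For each $j$ and $t\in T_j$ there is a probability $\pi_{j,t}$ on $T_{j+1}\cap G_j\cap(t-2^{-j},t+2^{-j})$ such that*

$$\Big\|\int\mu_s^{\otimes j}d\pi_{j,t}(s)-\mu_t^{\otimes j}\Big\|<2^{-j}. \tag{2.10}$$

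*There is also a random entire function, real on the real axis and uniformly bounded on compact sets, for which (i)–(iii) hold with $\alpha=0$.*

*Proof.* Start with $F_1(t)=W+tW'$ and $T_1=\{3/2\}$. Obtain $F_{j+1}$ from $F_j$ by Proposition 2.2, with $T=T_j$, $a=\alpha+1/j$, $n=j$ and a tolerance $\eta_j\le2^{-j}$. Let $T_{j+1}$ consist of $T_j$ and the supports of the new probabilities.

By (S1) and (S2), the conclusions of step $j$ survive every $(T_{j+1},\zeta_j)$-perturbation, for some $\zeta_j>0$. Choose the later tolerances so that $\sum_{i>j}\eta_i<\zeta_j$ for every $j$. The coefficients then converge uniformly to those of a model of the same type, and this model satisfies (iii). At each $t\in T_\infty$ the laws converge in total variation, which gives (i). Property (ii) holds because $F$ is bounded and Lipschitz on $I$, with nonrandom constants.

For the last assertion, regard $F_j$ at step $j$ as a polynomial model of degree at most $j$, and take $a=1/j>1/(j+1)$. Measure the later perturbations by the supremum of their absolute values on $I$, which is all that (S1) needs. Choose the tolerances so small that, in addition, $|F_{j+1}(z)-F_j(z)|\le2^{-j}$ for complex $|z|\le j$. The limit is entire and uniformly bounded on compact sets, hence uniformly Lipschitz on $I$. The rest of the argument is unchanged. □

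## 3. Indistinguishability at the Critical Dimension

Fix one of the models of Proposition 2.3, and write $E_t$ for expectation when the parameter is $t$. If $s$ belongs to infinitely many of the sets $G_j$, then $c_a(\mu_s)=0$ for every $a>\alpha$, and so $\dim\mu_s\le\alpha$.

**Proposition 3.1.** *Suppose that $E_t\phi_n\to0$ for every $t\in T_\infty$. Then there is an $s\in I$ such that $\dim\mu_s\le\alpha$ and $\liminf_nE_s\phi_n=0$.*

*Proof.* We construct a Markov chain $S_k$ whose $k$th state lies in a finite set $R_k\subset T_\infty$. Put $S_1=3/2$, $R_1=\{3/2\}$, $n_0=j_0=0$ and $G_0=I$.

Given $R_k\subset G_{j_{k-1}}$, choose $n_k>n_{k-1}$ so that $E_t\phi_{n_k}<2^{-k}$ for all $t\in R_k$. Then choose $j_k>\max(j_{k-1},n_k)$ so large that $R_k\subset T_{j_k}$ and the closed $2^{1-j_k}$-neighborhood of $R_k$ lies in $G_{j_{k-1}}$. Given $S_k=t$, let $S_{k+1}$ have law $\pi_{j_k,t}$. The set $R_{k+1}$ of its possible values lies in $G_{j_k}$.

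The chain converges to a limit $S$ with $|S-S_k|\le2^{1-j_k}$. Thus $S$ belongs to every $G_{j_k}$, and $\dim\mu_S\le\alpha$.

For $i\ge k$, taking marginals in (2.10) gives

$$\big\|E\mu_{S_{i+1}}^{\otimes n_k}-E\mu_{S_i}^{\otimes n_k}\big\|\le2^{-j_i}\le2^{-i}.$$

These mixtures therefore converge in total variation as $i\to\infty$. By weak continuity, their limit is $E\mu_S^{\otimes n_k}$. Consequently

$$E\,[E_S\phi_{n_k}]\le2^{-k}+2^{1-k}.$$

Summing over $k$ shows that $E_S\phi_{n_k}\to0$ almost surely. Almost every value of $S$ has the required properties. □

Theorem 3 is now immediate. For Theorem 2 we use the set $Z$ of Theorem 1, which is constructed independently in the next section. If $\phi_n$ were consistent in probability against $\dim\mu_t=\alpha$, then $\max\{\phi_n,\mathbf 1_Z(X_1)\}$ would be consistent in probability against $\dim\mu_t\le\alpha$. This contradicts Proposition 3.1. □

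## 4. Distinguishability Below the Critical Dimension

Let $\Lambda$ be the law of the coefficient vector $z$, and let $P_z$ be the polynomial with coefficients $z$. For a measure $\lambda\le\Lambda$ and a compact interval $J$, define

$$M_\delta(x)=\sup_{t\in J}\lambda\{z:|P_z(t)-x|<\delta\},$$

$$Z(\lambda,J,a)=\{x:M_\delta(x)>\delta^a\text{ for infinitely many }\delta=2^{-k},\ k\ge1\}.$$

The expression under the supremum is lower semicontinuous in $(t,x)$. So $M_\delta$ is Borel, and the supremum may be taken over a countable dense subset of $J$. Constants $C$ below do not depend on $\delta$.

**Lemma 4.1.** *If $t\in J$ and $\dim\mu_t<a$, then $P_z(t)\in Z(\lambda,J,a)$ for $\lambda$-almost every $z$.*

*Proof.* The image $\nu$ of $\lambda$ under $z\mapsto P_z(t)$ satisfies $\nu\le\mu_t$. It is therefore carried by a set of zero $a$-dimensional Hausdorff measure. Let $B_k$ be the set of $x$ such that $\nu(x-\delta,x+\delta)\le\delta^a$ for all dyadic $\delta\le2^{-k}$. On $B_k$ the measure $\nu$ is dominated by a multiple of that Hausdorff measure, so $\nu(B_k)=0$. Every point outside $\bigcup_kB_k$ lies in $Z(\lambda,J,a)$. □

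It remains to show that the sets $Z(\lambda,J,a)$ are small.

### 4.1. Polynomial Models

For $d=1$ the following lemma is a standard Cauchy–Schwarz incidence bound; compare Fu and Ren [6].

**Lemma 4.2.** *Let $0<s<s'$. Suppose that $\lambda$ has bounded support and $\lambda(A)\le C(\operatorname{diam}A)^s$ for all Borel $A$. Let $\sigma$ be a compactly supported measure on $\mathbb R$ with $\sigma(x-r,x+r)\le Cr^{s'}$ for all $x$ and $r>0$. Then*

$$\int M_\delta\,d\sigma\le C\delta^{s/(d+1)}. \tag{4.1}$$

*Proof.* Choose a Borel function $t(x)$ at which at least half the supremum $M_\delta(x)$ is attained. For $\mathbf x=(x_0,\dots,x_d)$, let $A(\mathbf x)$ be the set of $z\in\operatorname{supp}\lambda$ with $|P_z(t(x_i))-x_i|<\delta$ for all $i$. By Fubini's theorem and Hölder's inequality,

$$\Big(\int M_\delta\,d\sigma\Big)^{d+1}\le C\int\lambda(A(\mathbf x))\,d\sigma^{\otimes(d+1)}(\mathbf x).$$

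We claim that

$$\lambda(A(\mathbf x))\le C\delta^s\sum_i\prod_{j\ne i}|x_i-x_j|^{-s}. \tag{4.2}$$

If two of the $x_i$ are within $4\delta$ of each other, the right side is bounded below and there is nothing to prove. Otherwise, suppose that $A(\mathbf x)$ is nonempty. The polynomials in the support of $\lambda$ are uniformly Lipschitz on $J$, so $|t(x_i)-t(x_j)|\ge|x_i-x_j|/C$. The difference of two polynomials from $A(\mathbf x)$ is at most $2\delta$ in absolute value at each $t(x_i)$. Lagrange interpolation gives

$$\operatorname{diam}A(\mathbf x)\le C\delta\sum_i\prod_{j\ne i}|x_i-x_j|^{-1},$$

which implies (4.2).

Since $s<s'$, the integral $\int|x-y|^{-s}d\sigma(y)$ is bounded in $x$. Integrating the $i$th term of (4.2) first over the variables $x_j$, $j\ne i$, proves (4.1). □

**Proposition 4.3.** *Let $\gamma=\sup_t\dim_*\mu_t$ and $0<a<\gamma/(d+1)$. There is a Borel set $Z_a$ of Hausdorff dimension at most $(d+1)a$ such that $\mu_t(Z_a)=1$ whenever $\dim\mu_t<a$.*

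*Proof.* Each $\mu_t$ is a Lipschitz image of $\Lambda$, so $\Lambda$ vanishes on sets of dimension less than $\gamma$. Its lower local dimension is therefore at least $\gamma$ almost everywhere ([5], Section 10.1). Fix $s_0\in((d+1)a,\gamma)$. The sets

$$E_K=\{z:|z|\le K,\ \Lambda(B(z,r))\le Kr^{s_0}\text{ for all }r>0\}$$

increase to a set of full measure. Put $Z_a=\bigcup_{K\ge1}Z(\Lambda|_{E_K},[-K,K],a)$. By Lemma 4.1, this set carries every $\mu_t$ of dimension less than $a$.

Suppose that one of the sets in the union has dimension greater than $(d+1)a$. By Frostman's lemma it carries a nonzero measure $\sigma$ as in Lemma 4.2, with $s'>(d+1)a$. Choose $s$ with $(d+1)a<s<\min(s',s_0)$. Then (4.1) gives

$$\sigma\{M_\delta>\delta^a\}\le C\delta^{s/(d+1)-a},$$

which is summable over dyadic $\delta$. By the Borel–Cantelli lemma the set is $\sigma$-null, a contradiction. □

*Proof of Theorem 1 for polynomial models.* If no $\mu_t$ is absolutely continuous, take $Z=\mathbb R$. Otherwise $\gamma=1$. The union $Z$ of the sets $Z_a$, over rational $a\in(0,1/(d+1))$, has Lebesgue measure 0 and satisfies (1.1). □

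*Proof of (1.2).* Define

$$\theta(x)=\inf\big(\{\gamma\}\cup\{(d+1)a:\ a\in\mathbb Q,\ 0<a<\gamma/(d+1),\ x\in Z_a\}\big).$$

The lower bound holds because $\gamma\ge\dim_*\mu_t$, and $\mu_t(Z_a)=0$ when $(d+1)a<\dim_*\mu_t$. The upper bound is trivial if $(d+1)\dim\mu_t\ge\gamma$. Otherwise it follows by letting $a$ decrease to $\dim\mu_t$ through the rationals. □

### 4.2. Convolution Models

Now $z=(u,v)$, and $\Lambda$ is a product measure. As before, we may assume that some $\mu_{t_0}$ is absolutely continuous. Then $\sup_r\mu_{t_0}[x-r,x+r]/r$ is finite for $\mu_{t_0}$-almost every $x$. Hence the sets

$$E_K=\{z:|z|\le K,\ \Lambda(z+[-r,r]^2)\le Kr\text{ for all }r>0\}$$

increase to a set of full measure. Fix $K$, and take $\lambda=\Lambda|_{E_K}$ and $J=[1,2]$. Independence enters only through the next lemma.

**Lemma 4.4.** *For $t_1\in[1,2]$, $0<w\le r$, and all real $x_1,v_1$,*

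$$\lambda\{(u,v):|u+t_1v-x_1|\le w,\ |v-v_1|\le r\}\le C\sqrt{wr}. \tag{4.3}$$

*Proof.* We may assume that the parallelogram meets $E_K$. Cover $[v_1-r,v_1+r]$ by the fewest possible consecutive disjoint intervals $J_k$ of length $w$, and put $I_k=x_1-t_1J_k+[-w,w]$. The rectangles $I_k\times J_k$ cover the parallelogram. The $I_k$ have length at most $4w$, and they have bounded overlap because $t_1\ge1$.

Let $a_k=P(U\in I_k)$ and $b_k=P(V\in J_k)$. If $I_k\times J_k$ meets $E_K$, then $a_kb_k\le4Kw$. The product $(\bigcup I_k)\times(\bigcup J_k)$ meets $E_K$ and has diameter $O(r)$, so $(\sum a_k)(\sum b_k)\le Cr$. By the Cauchy–Schwarz inequality, the left side of (4.3) is at most

$$\sqrt{4Kw}\,\sum_k\sqrt{a_kb_k}\le C\sqrt{wr}.\qquad\square$$

Condition (4.3) is a form of the rectangular Katz–Tao condition of Demeter and O'Regan [2]. Proposition 4.6 below is a weighted variant of a case of their Theorem 1.5, and like that theorem it rests on the following result. Here $|\cdot|$ denotes Lebesgue measure.

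**Two-ends Furstenberg inequality** (Wang and Wu [10, Theorem 2.1]; in this form, [11, Theorem 1.5] with $t=1$). *Let $0<\varepsilon_2<\varepsilon_1<1$, $\varepsilon_3>0$ and $C_0\ge1$. Let $0<\Delta<1$, and let $\mathcal L$ be a $\Delta$-separated family of lines with at most $C_0r/\Delta$ members in any ball of radius $r\ge\Delta$ in the space of lines. For $l\in\mathcal L$, let $Y(l)$ be a union of $\Delta$-discs, contained in the unit disc and in the $\Delta$-neighborhood of $l$. Suppose that $|Y(l)|\ge\beta\Delta$, and that no $\Delta\times\Delta^{\varepsilon_1}$ tube along $l$ contains more than a fraction $C_0\Delta^{\varepsilon_2}$ of $Y(l)$. Then*

$$\Big|\bigcup_lY(l)\Big|\ge c\,\Delta^{\varepsilon_3+\varepsilon_1/2}\beta^{1/2}\sum_l|Y(l)|, \tag{4.4}$$

*where $c>0$ depends only on $\varepsilon_1,\varepsilon_2,\varepsilon_3$ and $C_0$.*

Identify $z=(u,v)$ with the line $x=u+tv$ in the $(t,x)$-plane. Write $H^\Delta$ for the $\Delta$-neighborhood of a set $H$.

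**Lemma 4.5.** *Let $0<\varepsilon<1$, and let $\Delta\le1$ be dyadic. Let $\nu$ be a measure on a subset $E$ of a fixed bounded set of lines, with $\nu(B(z,r))\le r$ for all $z$ and all $r\ge\Delta$. Suppose that for each $z\in E$ there is a union $Y_z\subset[0,1)$ of dyadic $\Delta$-intervals such that*

(a) *$|Y_z|\ge\beta$, and the part of the line $z$ above $Y_z$ lies in $H$;*

(b) *$|Y_z\cap D|\le|D|^\varepsilon|Y_z|$ for every dyadic interval $D$ with $|D|\ge\Delta$.*

*Then $\beta^{3/2}\nu(E)\le C\Delta^{-\varepsilon}|H^\Delta|$, where $C$ depends only on $\varepsilon$ and the bounded set.*

*Proof.* Take a maximal set $\mathcal L\subset E$ such that every dyadic square of side $r\ge\Delta$ contains at most $r/\Delta$ of its points. By maximality, each point of $E$ lies in a square where equality holds. The maximal such squares are disjoint, and summing over them gives $\nu(E)\le C\Delta\,\#\mathcal L$. After passing to a fixed proportion of $\mathcal L$, we may suppose that it is $\Delta$-separated.

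On each line $z\in\mathcal L$, place discs of radius $\Delta$ centered above the midpoints of the intervals of $Y_z$. They lie in $H^\Delta$, and their union has area comparable to $\Delta|Y_z|$. Contract the plane by a fixed factor so that everything lies in the unit disc. By (b), inequality (4.4) applies with $\varepsilon_1=\varepsilon$, $\varepsilon_2=\varepsilon^2$ and $\varepsilon_3=\varepsilon/2$. It gives $|H^\Delta|\ge c\Delta^\varepsilon\beta^{3/2}\Delta\,\#\mathcal L$, and the lemma follows. □

**Proposition 4.6.** *For every $\varepsilon\in(0,1)$ and all dyadic $\delta<1$,*

$$\int M_\delta(x)\,dx\le C\delta^{2/3-2\varepsilon}. \tag{4.5}$$

*Proof.* The function $M_\delta$ vanishes outside a fixed bounded interval. Cover that interval by $O(1/\delta)$ dyadic $\delta$-intervals. In the $i$th of them choose $x_i$, and choose $t_i\in[1,2)$, so that $\lambda\{|u+t_iv-x_i|<\delta\}$ is at least half the supremum of $M_\delta$ there.

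For $z=(u,v)\in E_K$, let $Y_z$ be the union of the dyadic $\delta$-intervals that contain some $t_i$ with $|u+t_iv-x_i|<\delta$. Since $|v|\le K$, each of these intervals accounts for boundedly many such indices $i$. Hence

$$\int M_\delta(x)\,dx\le C\int|Y_z|\,d\lambda(z). \tag{4.6}$$

The part of the line $z$ above $Y_z$ lies in the union $H$ of the discs of radius $C\delta$ about the points $(t_i,x_i)$. Moreover, $|H^\delta|\le C\delta$.

For each $z$ with $Y_z\ne\emptyset$, choose a dyadic interval $D_z\subset[1,2)$ of length at least $\delta$ that maximizes $|Y_z\cap D|/|D|^\varepsilon$, breaking ties by a fixed ordering. Comparison with $D=[1,2)$ gives

$$|Y_z|\le\delta^{-\varepsilon}|Y_z\cap D_z|. \tag{4.7}$$

Divide these $z$ into $O(\log^2(1/\delta))$ classes, according to the dyadic numbers $\rho,\beta$ for which $|D_z|=\rho$ and $\beta\rho\le|Y_z\cap D_z|<2\beta\rho$.

Fix a class $\mathcal C$. Divide it further into cells, according to the interval $D_z=[t_*,t_*+\rho)$ and the dyadic interval $[x_*,x_*+\rho)$ that contains $u+t_*v$. For a cell $E$, rescale the plane by

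$$(t,x)\longmapsto\big((t-t_*)/\rho,\ (x-x_*)/\rho\big).$$

The line $z$ now has slope $v$ and intercept $(u+t_*v-x_*)/\rho\in[0,1)$. By (4.3) with $w=\rho r$, a ball of radius $r$ in these new line coordinates has $\lambda$-measure at most $Cr\sqrt\rho$. By the choice of $D_z$, the rescaled sets $Y_z\cap D_z$ satisfy condition (b) of Lemma 4.5.

Apply that lemma with $\Delta=\delta/\rho$, taking for $\nu$ the image of $\lambda|_E/(C\sqrt\rho)$. Areas have been multiplied by $\rho^{-2}$, so we obtain

$$(\beta\rho)^{3/2}\lambda(E)\le C\delta^{-\varepsilon}\,\big|H^\delta\cap B((t_*,x_*),C\rho)\big|.$$

The discs belonging to different cells have bounded overlap. Summation gives $(\beta\rho)^{3/2}\lambda(\mathcal C)\le C\delta^{1-\varepsilon}$. Since $\lambda(\mathcal C)\le1$,

$$\beta\rho\,\lambda(\mathcal C)\le\beta\rho\,\lambda(\mathcal C)^{2/3}\le C\delta^{2(1-\varepsilon)/3}.$$

Summing over the classes, and using (4.6) and (4.7), proves (4.5). □

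*Proof of Theorem 1 for convolution models.* Let $0<a<2/3$, and choose $\varepsilon$ with $2\varepsilon<2/3-a$. By (4.5) and Markov's inequality, the numbers $|\{M_\delta>\delta^a\}|$ are summable over dyadic $\delta$. Thus $Z(\Lambda|_{E_K},[1,2],a)$ has Lebesgue measure 0. By Lemma 4.1, the union of these sets over integers $K$ and rational $a<2/3$ carries every $\mu_t$ with $t\in[1,2]$ and $\dim\mu_t<2/3$.

Applying this to the models $U\pm t\,2^jV$, $j\in\mathbb Z$, covers all $t\ne0$. If $\dim\mu_0<2/3$, add a null set carrying $\mu_0$. The resulting countable union $Z$ has Lebesgue measure 0 and satisfies (1.1). □
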